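# A Constant-Factor Reduction from Knapsack Median and Its Generalizations to Trees Using Random Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract** The LP-rounding algorithms for knapsack median cluster the facilities around a fractional solution, which depends on the weights and the budget. We show that the clustering can be done without knowing the constraint. From the metric and the demands alone, we sample a tree instance with the same facilities and new weighted clients. No set of facilities becomes cheaper, and the expected cost of each set grows by a factor of at most 9.29. For unit demands, a deterministic list of $O(n\log n)$ tree instances serves all sets at once. Thus, under any constraint on the open facilities, general metrics are only a constant factor harder than trees with weighted clients, whereas tree embeddings lose a logarithmic factor. We obtain an 18.6-approximation under a matroid and a knapsack constraint together. We also obtain a 9.3-approximation under a fixed number of knapsack constraints, all but one having polynomially bounded integer weights. Neither algorithm violates a constraint.

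## 1 Introduction

In a median problem we have clients $\mathcal C$, facilities $\mathcal F$, and a metric $c$ on $\mathcal C\cup\mathcal F$. We must open a permitted set of facilities so as to minimize the total distance from the clients to that set. In $k$-MEDIAN, any $k$ facilities are permitted. In KNAPSACK MEDIAN (KM), facility $i$ has a weight $w_i\ge 0$, and the open facilities may weigh at most $B$ in total.

KM was introduced, together with the matroid version of the problem, by Krishnaswamy et al. [13]. Kumar [15] found the first constant-factor approximation that respects the budget. The factor later fell to 32 [18], to 17.46 in the work of Byrka et al. [2], to $7.081+\epsilon$ [14], and to $6.387+\epsilon$ [10]. For $k$-MEDIAN, a recent preprint gives the optimal factor $1+2/e+\epsilon$ [16].

Less is known for richer constraints. With several knapsacks, the algorithms of [10,11] open extra facilities or leave some fractional. With a matroid and a knapsack, we know of no constant-factor approximation that respects both. For a general constraint, the standard tool is a random embedding into a tree, which loses a factor of $O(\log n)$ [8].

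The algorithm of [2] filters the clients, forms disjoint groups of facilities around the remaining ones, and works with a proxy cost that is a sum over these groups. Its filtering is guided by an LP solution, so each new budget needs new groups, and each new kind of constraint needs a new analysis. We ask whether this is necessary. *Can the groups and the proxy be chosen before the weights are known?*

We show that they can, if the groups may be random and nested. The main observation concerns the order of filtering. In [2], clients are scanned by increasing LP cost, so that no client is represented by a costlier one. If they are instead scanned in random order, then each client represents, in expectation, exactly its own demand. This one order is therefore good for every solution.

We filter afresh at each distance scale and enlarge the resulting balls until they are nested. The proxy obtained in this way is exactly the cost function of a median instance on a tree. It never underestimates a solution, and it overestimates by a factor of at most 9.29 in expectation. Hence a $\rho$-approximation on trees with weighted clients gives a $9.29\rho$-approximation in all metrics, for an arbitrary family of permitted sets. The closest result we know is the dichotomy of Chakrabarty and Negahbani [3] for down-closed families. It concerns the center objective with outliers, where only one distance scale matters.

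The reduction does not improve the ratio of [10] for plain KM. We use it to obtain what are, to our knowledge, the first constant ratios without violation for two generalizations. For a matroid together with a knapsack, the ratio is 18.6. For a fixed number of knapsacks, all but one with polynomially bounded integer weights, it is 9.3.

Finally, we show that a single tree instance must sometimes lose $\Omega(\log n)$. So must a random ultrametric embedding that keeps the original clients, if demands may be exponentially large. Moreover, the factor 9.29 for a random tree instance cannot be brought below 3.

### 1.1 Preliminaries

Let $n=|\mathcal F|+|\mathcal C|$. Each client $j$ has a demand $d_j>0$. Numbers are rational and written in binary, and distinct points may be at distance zero. For nonempty $S\subseteq\mathcal F$, let
$$c(j,S)=\min_{i\in S}c_{ij},\qquad \mathrm{cost}(S)=\sum_{j\in\mathcal C}d_j\,c(j,S).$$
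Let $\mathrm{FBall}(j,s)=\{i\in\mathcal F:c_{ij}\le s\}$. We write $v(X)=\sum_{x\in X}v_x$ for a vector $v$, and $[\,\cdot\,]$ for the indicator of a statement.

A *tree instance* is an instance whose metric is an ultrametric, that is, $c_{xz}\le\max\{c_{xy},c_{yz}\}$ for all $x,y,z$. A family of sets is *laminar* if any two members are disjoint or nested.

**Definition 1** A *laminar function* is a function on the nonempty sets $S\subseteq\mathcal F$ of the form
$$h(S)=a_\emptyset+\sum_{A\in\mathcal L}a_A\,[S\cap A=\emptyset],$$
where $\mathcal L$ is a laminar family of nonempty subsets of $\mathcal F$ and all coefficients are nonnegative.

We always include $\mathcal F$ in $\mathcal L$, which does not change $h$. Then $\mathcal L$ is a rooted tree with fewer than $2|\mathcal F|$ nodes. We say that $S$ *hits* $A$ if $S\cap A\neq\emptyset$, and *misses* $A$ otherwise.

**Lemma 1** *The cost function of a tree instance is laminar. Conversely, given a laminar function $h$, we can construct in polynomial time a tree instance with facility set $\mathcal F$ and cost function $h$.*

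*Proof* We have $c(j,S)=\int_0^\infty[S\cap\mathrm{FBall}(j,s)=\emptyset]\,ds$, and the balls of an ultrametric form a laminar family. This proves the first claim.

For the converse, discard the sets other than $\mathcal F$ whose coefficient is zero. For $A\ne\mathcal F$, let $A^+$ be its parent, and let $W_A$ be the sum of the coefficients of the members of $\mathcal L$ contained in $A$. Define heights from the top down by
$$H_{\mathcal F}=1,\qquad H_A=H_{A^+}\,(1-a_A/W_A).$$
A set $A\neq\mathcal F$ has height zero exactly when it is minimal. Place a client of demand $W_A/H_{A^+}$ in each such set, and regard it as a member of all ancestors of the set too. If $a_\emptyset>0$, place one more client, of demand $a_\emptyset$, in the root only. Let the distance between two distinct points be the height of the smallest set containing both. This is an ultrametric, and all numbers have polynomial length.

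The total demand in each $A\ne\mathcal F$ is $W_A/H_{A^+}$. Indeed, if $A$ is not minimal, then by induction its children hold demand $(W_A-a_A)/H_A=W_A/H_{A^+}$.

The distance from a client in a minimal set to $S$ is the sum of $H_{A^+}-H_A$ over the missed sets $A$ that contain this client. A missed set therefore contributes $(W_A/H_{A^+})(H_{A^+}-H_A)=a_A$ to the cost. The additional client contributes $a_\emptyset$. $\square$

## 2 A constant-factor reduction to trees

### 2.1 Random filtering

The following procedure selects *centers* and assigns a center $\sigma(j)$ to each client $j$. It is a weighted form of the pivoting rule of Ailon, Charikar and Newman [1].

**Algorithm 1** FILTER$(\gamma)$

1. $R\leftarrow\mathcal C$
2. **while** $R\ne\emptyset$ **do**
3. &emsp;Pick a center $v\in R$ with probability $d_v/d(R)$.
4. &emsp;For each $j\in R$ with $c_{jv}\le\gamma$, set $\sigma(j)\leftarrow v$ and delete $j$ from $R$.
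5. **return** $\sigma$

However the centers are picked, they are more than $\gamma$ apart, and $c_{j\sigma(j)}\le\gamma$ for all $j$. Let $D(v)=\sum_{j:\sigma(j)=v}d_j$ be the demand represented by client $v$. It is zero if $v$ is not a center.

**Lemma 2** *For every client $v$, we have $\mathrm E[D(v)]=d_v$.*

*Proof* Let $R_k$ be the set $R$ at the start of iteration $k$. If $c_{jv}\le\gamma$, then $\sigma(j)=v$ exactly when $v$ is picked while $j$ is still in $R$. Thus
$$d_j\Pr[\sigma(j)=v]=d_jd_v\;\mathrm E\Big[\sum_{k:\ j,v\in R_k}\frac1{d(R_k)}\Big]=d_v\Pr[\sigma(v)=j].$$
If $c_{jv}>\gamma$, both probabilities are zero. Summing over $j$ gives $\mathrm E[D(v)]=d_v\sum_j\Pr[\sigma(v)=j]=d_v$. $\square$

### 2.2 Nesting the groups

Let $0=s_0<s_1<\dots<s_m$ consist of zero and all client–facility distances. We may assume $m\ge1$. Given a parameter $\eta\in[1,5]$, define radii
$$r_0=0,\qquad r_\ell=\eta\,s_1\,5^{\ell-1}\quad(\ell\ge1).$$
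Let $\ell(s)$ be the least $\ell$ with $r_\ell\ge s$. For each *level* $\ell=0,\dots,\ell(s_m)$, let $\sigma_\ell$ be the output of FILTER$(8r_\ell/3)$, and let $D_\ell$ be the corresponding represented demands. Each run starts from the whole client set.

We now build successively coarser partitions of $\mathcal F$ into *blocks*. The partition $\Pi_{-1}$ consists of singletons. For a center $v$ of level $\ell$ and $0\le s\le r_\ell$, define the group
$$G_\ell(v,s)=\bigcup\{Q\in\Pi_{\ell-1}: Q\cap\mathrm{FBall}(v,s)\ne\emptyset\}.$$
The partition $\Pi_\ell$ consists of the nonempty groups $G_\ell(v,r_\ell)$ and the blocks of $\Pi_{\ell-1}$ that lie in none of them. Letting large sets absorb the small ones they meet is a familiar way to obtain a laminar family; see, for example, [12].

**Lemma 3** *For any choice of centers in Algorithm 1, the following hold.*

- *(a) At each level $\ell$, the groups $G_\ell(v,r_\ell)$ are disjoint, and the blocks of $\Pi_\ell$ have diameter at most $10r_\ell/3$.*
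- *(b) If $v=\sigma_\ell(j)$ and $0\le s\le r_\ell$, then $\mathrm{FBall}(v,s)\subseteq G_\ell(v,s)\subseteq\mathrm{FBall}(j,\,s+10r_\ell/3)$.*
- *(c) The groups of all levels together form a laminar family.*

*Proof* We use induction on $\ell$. The blocks of $\Pi_{\ell-1}$ have diameter at most $2r_\ell/3$. For $\ell=0$ they are singletons, and for $\ell\geq 1$ this follows from (a) and $r_{\ell-1}\le r_\ell/5$.

If a block met the balls of radius $r_\ell$ around two distinct centers, these centers would be within distance $2r_\ell+2r_\ell/3=8r_\ell/3$, which is impossible. So the groups are disjoint. Every facility of $G_\ell(v,s)$ is within distance $s+2r_\ell/3$ of $v$. Taking $s=r_\ell$ gives the diameter bound. Adding $c_{jv}\le8r_\ell/3$ gives the second inclusion in (b), and the first is immediate.

For (c), two groups of the same level are nested if they have the same center, and disjoint otherwise. A nonempty group of level $\ell$ lies inside one block of $\Pi_\ell$, while every group of a higher level is a union of blocks of $\Pi_\ell$. $\square$

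### 2.3 A random tree instance with factor 9.29

Define
$$\psi(s)=s+\tfrac{10}3\,r_{\ell(s)}.$$
This function is increasing and $\psi(0)=0$. For $s\ge s_1$ we have $r_{\ell(s)}\le5s$, and so $\psi(s)\le18s$.

**High-level idea:** The true cost charges client $j$ the amount $s_{t+1}-s_t$ whenever $\mathrm{FBall}(j,s_t)$ is missed. We replace this ball by a group around the center that represents $j$ at that scale. We also raise the charge to pay for the detour.

**Algorithm 2** RANDOMTREE

1. Choose $\theta$ uniformly from $[0,1)$, and let $\eta$ be $5^\theta$ rounded up to a multiple of $10^{-4}$.
2. Compute the maps $\sigma_\ell$ and the groups of Section 2.2.
3. For $j\in\mathcal C$ and $0\le t\le m$, let $A_{j,t}=G_\ell(\sigma_\ell(j),s_t)$, where $\ell=\ell(s_t)$.
4. **return** the function
$$h(S)=\sum_{j\in\mathcal C}d_j\sum_{t=0}^{m-1}\big(\psi(s_{t+1})-\psi(s_t)\big)\,[S\cap A_{j,t}=\emptyset].$$

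Throughout, let $\alpha=9.286$.

**Theorem 1** *Algorithm 2 runs in polynomial time and returns a laminar function $h$. For every nonempty $S\subseteq\mathcal F$, we always have $h(S)\ge\mathrm{cost}(S)$, and*
$$\mathrm E[h(S)]\le\alpha\,\mathrm{cost}(S).$$

*Proof* There are $O(1+\log(s_m/s_1))$ levels, so the running time is polynomial. The function is laminar by Lemma 3(c), with the empty groups contributing to $a_\emptyset$.

**Lower bound:** Fix a client $j$, and let $t$ be the least index such that $S$ hits $A_{j,t}$. It exists because $A_{j,m}=\mathcal F$. By Lemma 3(b), $c(j,S)\le\psi(s_t)$. All earlier sets of $j$ are missed, so $j$ contributes at least $d_j\psi(s_t)$ to $h(S)$.

**Upper bound:** For a client $v$ and a facility $i$, put
$$X_{vi}=\sum_{t:\ s_t<c_{iv}}\big(\psi(s_{t+1})-\psi(s_t)\big)\,D_{\ell(s_t)}(v).$$
Let $i(v)$ be a facility of $S$ nearest to $v$. By Lemma 3(b), $S$ can miss $G_\ell(v,s_t)$ only if $s_t<c(v,S)$. Collecting the terms of $h$ by their centers, we get
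$$h(S)\le\sum_{v\in\mathcal C}X_{v\,i(v)}.\tag{1}$$
By Lemma 2 and telescoping, $\mathrm E[X_{vi}\mid\eta]=d_v\,\psi(c_{iv})$.

It remains to average over $\eta$. Fix $s\ge s_1$. Without the rounding in line 1, $\log_5(r_{\ell(s)}/s)$ would be uniform on $[0,1)$, and $r_{\ell(s)}$ would have mean $4s/\ln5$. The rounding multiplies all radii by a factor between $1$ and $1.0001$. So it increases the least radius that is at least $s$ by a factor of at most $1.0001$. Therefore
$$\mathrm E[\psi(s)]\le\Big(1+1.0001\cdot\frac{40}{3\ln5}\Big)s\le\alpha s.\tag{2}$$
This also holds for $s=0$. Taking expectations in (1) completes the proof. $\square$

### 2.4 A deterministic list of tree instances

Theorem 1 handles any solution that is fixed in advance. We now construct a short list that handles all solutions at once. We use multiplicative weights, in the spirit of the derandomization of tree embeddings in [4].

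**Theorem 2** *For unit demands, we can compute in deterministic polynomial time $N=O(n\log n)$ laminar functions $h_1,\dots,h_N$ such that, for every nonempty $S\subseteq\mathcal F$,*
$$\mathrm{cost}(S)\le\min_{k}h_k(S)\le9.29\,\mathrm{cost}(S).$$

*Proof* The lower bound in Theorem 1 and inequality (1) hold for every choice of $\eta$ and of the centers. Also, $X_{vi}=0$ when $c_{iv}=0$. So it suffices to find $N$ such choices over which $X_{vi}/c_{iv}$ averages at most 9.29, for each pair $(v,i)$ with $c_{iv}>0$. All sums over pairs below are restricted to these pairs.

We first show that, given multipliers $z_{vi}\ge0$, we can find one choice with
$$\sum_{v,i}z_{vi}X_{vi}/c_{iv}\le\alpha\sum_{v,i}z_{vi}.\tag{3}$$
For fixed $\eta$, the left side equals $\sum_\ell\sum_v x_\ell(v)D_\ell(v)$ for computable coefficients $x_\ell(v)$. At level $\ell$, run Algorithm 1 by always picking the remaining client with the least $x_\ell(v)$. Then
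$$\sum_vx_\ell(v)D_\ell(v)=\sum_jx_\ell(\sigma_\ell(j))\le\sum_jx_\ell(j).$$
Hence the left side of (3) is at most its value when every $D_\ell(v)$ is replaced by 1. That value is $\sum_{v,i}z_{vi}\psi(c_{iv})/c_{iv}$. By (2), one of the constantly many values of $\eta$ gives (3).

Now let $\epsilon=10^{-4}$ and $Y_{vi}=X_{vi}/(18nc_{iv})$. Since $D_\ell(v)\le n$, we have $Y_{vi}\in[0,1]$. Start with $z_{vi}=1$. In each of $N$ rounds, make a choice satisfying (3), and multiply every $z_{vi}$ by $1+\epsilon Y_{vi}$.

A round multiplies $\sum z_{vi}$ by at most $1+\epsilon\alpha/(18n)$. Since $(1+\epsilon)^Y\le1+\epsilon Y$ on $[0,1]$, each pair satisfies
$$\ln(1+\epsilon)\sum_{\text{rounds}}Y_{vi}\le2\ln n+\frac{N\epsilon\alpha}{18n}.$$
The average of $X_{vi}/c_{iv}$ is thus at most $(\epsilon\alpha+36n\ln n/N)/\ln(1+\epsilon)$. As $\epsilon\alpha/\ln(1+\epsilon)<9.287$, this is below 9.29 for a suitable $N=O(n\log n)$. $\square$

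In particular, for every weight vector and budget, some member of this one list approximates the cost of an optimal KM solution. Nothing here is specific to the knapsack.

**Theorem 3** *Let $\mathcal K$ be any family of nonempty subsets of $\mathcal F$, and let $f:\mathcal K\to\mathbb Q_{\ge0}$ be any opening cost. Suppose an algorithm minimizes $f(S)+\mathrm{cost}(S)$ over $\mathcal K$ within a factor $\rho$ on all tree instances with facility set $\mathcal F$ and arbitrary demands. Then the same problem has a $9.29\rho$-approximation in every metric. For unit demands, the reduction is deterministic and makes $O(n\log n)$ calls. For general demands, it makes one call and the ratio holds in expectation.*

*Proof* Let $S^*$ be optimal. Given a function $h$ from Theorem 1 or 2, run the algorithm on the tree instance of Lemma 1. It returns $S\in\mathcal K$ with
$$f(S)+\mathrm{cost}(S)\le f(S)+h(S)\le\rho\,\big(f(S^*)+h(S^*)\big).$$
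Take the expectation, or the best solution over the list. $\square$

Tree instances are themselves metric instances. So, with general demands, a class of constraints admits a randomized constant-factor approximation in all metrics if and only if it admits one on tree instances.

## 3 Approximation algorithms without budget violation

In this section each facility may also have an opening cost $f_i\ge0$, as in [18], and the objective is $f(S)+\mathrm{cost}(S)$. We assume that a nonempty feasible set exists. By Theorem 3 and Lemma 1, it suffices to minimize $f(S)+h(S)$ for a laminar function $h$. We drop the constant $a_\emptyset$, since adding it back cannot worsen an approximation ratio.

### 3.1 Common bases under a budget

Consider two matroids on a ground set $E$, given by independence oracles, and a common base $X$. The *exchange graph* of $X$ has vertex set $E$. For $x\in X$ and $y\notin X$, it has an arc $x\to y$ if $X-x+y$ is a base of the first matroid, and an arc $y\to x$ if it is a base of the second. Given $p\in\mathbb Q^E$, a vertex $y\notin X$ has length $p_y$, and a vertex $x\in X$ has length $-p_x$.

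We use three standard facts [17, Chapters 39 and 41].

- (F1) For any common base $O$, the symmetric difference of $X$ and $O$ can be partitioned into vertex sets of directed cycles.
- (F2) $X$ minimizes $p$ over all common bases if and only if no directed cycle has negative length.
- (F3) A common base minimizing $p$ can be found in polynomial time.

Our algorithm cancels only those negative cycles whose new elements are cheap. Cycles restricted in a similar way were used for disjoint paths in [9] and for bipartite matchings in [7].

**Lemma 4** *Let $g,w\in\mathbb Q_{\ge0}^E$ be costs and weights, and suppose that some common base has weight at most $B$. Let $O$ be a cheapest such base. In time polynomial in the input size and $1/\epsilon$, we can find a common base $X$ with $w(X)\le B$ and $g(X)\le(2+\epsilon)g(O)$.*

*Proof* Scale $w$ and $B$ to integers. Suppose first that $g$ is integral and that we know $T=g(O)$. We find a feasible base of cost at most $2T$, in time polynomial in the input size and $T$.

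**One step:** Start with a cheapest common base $X$. We maintain $g(X)\le T$ for as long as $w(X)>B$. For such an $X$, define
$$\mu=\frac{T+1-g(X)}{w(X)-B}>0,\qquad p_e=g_e+\mu w_e+\frac{[e\notin X]}{2|E|}.$$
Then $p(X)=T+1+\mu B$, while $p(O)\le T+\mu B+\frac12$. By (F1), there is a negative cycle $K$ with $K\setminus X\subseteq O$, and hence with $g(K\setminus X)\le T$.

We can find some negative cycle with $g(K\setminus X)\le T$ by dynamic programming. Compute a shortest walk for each pair of endpoints, each number of arcs up to $|E|$, and each value up to $T$ of the total cost of its visits outside $X$. This yields a negative closed walk of cost at most $T$. It decomposes into cycles, one of which is negative.

Restrict both matroids to $X\cup K$, and let $X'$ be a common base of the restrictions that minimizes $p$. The cycle $K$ is still in the exchange graph, so $p(X')<p(X)$ by (F2). In particular $X'$ contains an element outside $X$, and therefore
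$$g(X')+\mu\,(w(X')-B)<T+1-\frac1{2|E|}.\tag{4}$$
If $w(X')\le B$, we return $X'$. Its cost is at most $g(X)+g(K\setminus X)\le2T$. Otherwise, (4) and integrality give $g(X')\le T$, and we continue from $X'$.

**Number of steps:** Let $\mu'$ be the multiplier of $X'$. By (4),
$$\frac{\mu}{\mu'}=\frac{\mu\,(w(X')-B)}{T+1-g(X')}<1-\frac1{2|E|(T+1)}.$$
Every multiplier lies between $1/w(E)$ and $T+1$. So the number of steps is polynomial in the input size and $T$.

**General costs:** Guess the largest cost $M$ of an element of $O$, and delete all costlier elements. If $M=0$, use $T=0$. Otherwise, round costs up to multiples of $\kappa=\epsilon M/(2|E|)$ and measure them in units of $\kappa$. The rounded optimum $T$ is polynomially bounded, so we try all its values. We abandon a run if it has no starting base of cost at most $T$, or if it finds no suitable cycle. The correct guesses give a feasible base of cost at most $2(g(O)+\kappa|E|)\le(2+\epsilon)g(O)$. $\square$

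### 3.2 An 18.6-approximation algorithm for a matroid and a knapsack

**Theorem 4** *Suppose that the open facilities must have weight at most $B$ and be independent in a matroid $\mathcal M$ given by an independence oracle. There is a polynomial-time 18.6-approximation algorithm that respects both constraints. It is deterministic for unit demands, and the ratio holds in expectation for general demands.*

*Proof* We give a $(2+\epsilon)$-approximation for a laminar function $h$. Theorem 3 with $\epsilon=0.002$ then gives the claim.

Build a bipartite graph whose right side is $\mathcal L$. Its left side consists of the facilities and one token $\tau_A$ for each $A\in\mathcal L\setminus\{\mathcal F\}$. A set $A\in\mathcal L$ has the following edges:

- to each facility $i\in A$, with cost $f_i$ and weight $w_i$;
- to the token of each child of $A$, with cost and weight zero;
- to its own token if $A\ne\mathcal F$, with cost $a_A$ and weight zero.

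We define two matroids on the edges. In the first, a set of edges is independent if their right ends are distinct. In the second, it is independent if it has at most $|\mathcal L|$ edges, their left ends are distinct, and the facilities among these ends are independent in $\mathcal M$. The second is a matroid because it arises from $\mathcal M$ by a direct sum with a free matroid, parallel extensions, and truncation.

**From a solution to a base:** Let $S$ be feasible. Match each missed set to its own token. Match each hit set to the token of a hit child if there is one, and otherwise to a facility of $S$ that it contains. The hit sets with no hit child are pairwise disjoint, and every child has only one parent. So no left end is used twice. We obtain a common independent set of size $|\mathcal L|$, which is a common base. Its weight is at most $w(S)$, and its cost is at most $f(S)+h(S)$.

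**From a base to a solution:** Let $X$ be a common base, and let $S$ be the set of facilities it uses. Then $S$ is independent in $\mathcal M$, and $w(S)=w(X)$.

We claim that $S$ hits every set that is not matched to its own token. Such a set is matched either to one of its facilities or to the token of a child. In the second case the child is not matched to its own token, so it is hit by induction. In particular $\mathcal F$ is hit, so $S\neq\emptyset$. The claim also shows that $f(S)+h(S)$ is at most the cost of $X$.

Applying Lemma 4 completes the proof. $\square$

### 3.3 A 9.3-approximation algorithm for several knapsacks

**Theorem 5** *Fix $q\geq 1$. Suppose that the open set must satisfy $w^{(k)}(S)\le B_k$ for $k=1,\dots,q$. Assume that all weights are nonnegative integers, and that those with $k\ge2$ are polynomially bounded. There is a polynomial-time 9.3-approximation algorithm that respects every budget. It is deterministic for unit demands, and the ratio holds in expectation for general demands.*

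*Proof* We give a $(1+\epsilon)$-approximation for a laminar function, and apply Theorem 3 with $\epsilon=0.001$.

Add sets with coefficient zero so that $\mathcal L$ is a binary tree whose leaves are the singletons. The objective has at most $3n$ terms, namely the $f_i$ and the $a_A$. Guess the largest term $M$ paid by an optimal solution, and forbid paying any larger term. If $M>0$, round the other terms up to multiples of $\epsilon M/(3n)$. This adds at most $\epsilon M$ to the optimum and leaves polynomially many possible totals.

For $A\in\mathcal L$, the *state* of a subset $S\subseteq A$ records three things:

- whether $S$ is empty;
- the weights $w^{(2)}(S),\dots,w^{(q)}(S)$;
- the rounded total of the terms that $S$ pays within $A$.

For each state we store a subset of least $w^{(1)}$-weight. The state at $A$ is determined by the states at its two children, and the $w^{(1)}$-weights add. So the tables can be filled from the bottom up in polynomial time. At the root we take the cheapest nonempty entry that meets all budgets. $\square$

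The restriction on the weights is needed, as was observed for the center objective in [5]. Given a PARTITION instance $b_1,\dots,b_m$, place $m$ clients at distinct points. At point $k$, put two facilities with weight vectors $(b_k,0)$ and $(0,b_k)$. Set both budgets to $\frac12\sum_k b_k$. Cost zero is achievable exactly when a partition exists. So two unrestricted knapsacks admit no finite ratio unless P = NP.

## 4 Lower bounds

Say that a distribution over laminar functions has *stretch* $\beta$ if, for every nonempty $S$, we always have $h(S)\ge\mathrm{cost}(S)$, and $\mathrm E[h(S)]\le\beta\,\mathrm{cost}(S)$. We first show that Theorem 1 needs randomness.

**Theorem 6** *There are instances with unit demands on which every single laminar function has stretch $\Omega(\log n)$.*

*Proof* Take a bounded-degree expander on a set $V$ of $m$ vertices. For a constant $\xi>0$, every $Z\subseteq V$ with $|Z|\le m/2$ has at least $\xi|Z|$ neighbors outside $Z$. Put a client and a facility at each vertex, and use the shortest-path metric. Let $h$ have stretch $\beta$. Since $\mathrm{cost}(V)=0$, we have $a_\emptyset=0$.

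Call a member of $\mathcal L$ *small* if it has at most $m/2$ vertices. The other members intersect pairwise, so they form a chain and share a vertex $x$. The coefficients of the small sets therefore sum to at least $h(\{x\})\ge\mathrm{cost}(\{x\})$. This is $\Omega(m\log m)$ because the degree is bounded.

Now let $A$ be small, and let $Z_t$ be the set of vertices at distance at least $t$ from $V\setminus A$. Then $Z_1=A$, and $Z_t$ contains $Z_{t+1}$ and its neighbors. Hence $|Z_{t+1}|\le|Z_t|/(1+\xi)$, and $\mathrm{cost}(V\setminus A)=\sum_{t\ge1}|Z_t|=O(|A|)$. So the coefficients of the sets inside $A$ sum to $h(V\setminus A)=O(\beta|A|)$.

The maximal small sets are disjoint, so the coefficients of all small sets sum to $O(\beta m)$. Thus $\beta=\Omega(\log m)$. $\square$

Next, an ordinary embedding cannot replace our construction, even if it may depend on the demands.

**Theorem 7** *There are instances on the line, with demands at most $2^n$, with the following property. Let $u\ge c$ be a random ultrametric on the same points, and let $h(S)=\sum_jd_j\,u(j,S)$. Then $h$ has stretch $\Omega(\log n)$.*

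*Proof* Let $\mathcal C=\mathcal F=\{1,\dots,m\}$ and $d_j=2^j$. For $k<m$, the set $S_k=\{k+1,\dots,m\}$ has cost $\sum_{j\le k}2^j(k+1-j)\le4\cdot2^k$. So stretch $\beta$ implies $\mathrm E[u(k,S_k)]\le4\beta$.

For an integer $t\ge1$, the relation $u_{xy}<t$ is an equivalence relation whose classes have at most $t$ points. If $k<m$ is the largest point of its class, then $u(k,S_k)\ge t$. There are at least $m/t-1$ such points. Hence
$$4\beta m\ge\mathrm E\Big[\sum_{k<m}u(k,S_k)\Big]\ge\sum_{t=1}^m\Big(\frac mt-1\Big)\ge m(\ln m-1).\qquad\square$$

Our last example uses layers of facilities of increasing reach. It resembles the construction in [6] that separates budget-additive valuations from gross substitutes.

**Theorem 8** *For every $\beta<3$, there is an instance with unit demands on which no distribution over laminar functions has stretch $\beta$.*

*Proof* Take a complete $b$-ary tree of height $b$. Create a client for each of its $m=b^b$ leaves and a facility for each node. A facility is at distance 1 from the clients in its subtree, and at distance 3 from the other clients. All other distinct pairs are at distance 2.

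Let $T_t$ be the set of facilities of height $t$, and let $U_t=T_0\cup\dots\cup T_t$. Each $T_t$ has cost $m$.

Fix a laminar function $h\ge\mathrm{cost}$ and an index $t<b$. Consider the members of $\mathcal L$ that are hit by both $T_{t+1}$ and $U_t$. The minimal ones are disjoint, so there are at most $|T_{t+1}|$ of them. Pick a facility of $U_t$ in each, and call the resulting set $Y$. It is nonempty because $\mathcal F\in\mathcal L$, and it hits every set hit by both $T_{t+1}$ and $U_t$. Comparing term by term,
$$h(Y)+h(U_{t+1})\le h(T_{t+1})+h(U_t).$$
At most $|T_{t+1}|\,b^t=m/b$ clients are at distance 1 from $Y$, so $h(Y)\ge(3-2/b)m$. Summing over $t=0,\dots,b-1$ gives
$$(3b-2)\,m\le\sum_{t=0}^{b}h(T_t).$$
Taking expectations, stretch $\beta$ requires $\beta\ge(3b-2)/(b+1)$. This tends to 3 as $b$ grows. $\square$

## 5 Discussion

Theorem 1 extends to powers of distances. Replace $\psi$ by $\psi^p$ in line 4 of Algorithm 2, for a fixed positive integer $p$. The same proof, with $\psi(s)\le18s$ in place of (2), gives factor $18^p$ for the objective $\sum_jd_j\,c(j,S)^p$. The proxy is still a laminar function. So the randomized algorithms of Section 3 also give constant ratios for the $k$-means objective.

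The best possible stretch lies between 3 and 9.29, and we leave its value open. Much of our loss comes from making groups of different scales nested. A second question is whether polylogarithmically many tree instances suffice in Theorem 2, with some constant in place of 9.29. Finally, any improvement of the factor $2+\epsilon$ in Lemma 4 would carry over to Theorem 4.
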